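# A short proof of the minimax reduction for regression discontinuity design with binary outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishihara, Sawada, and Yata (2025) show that, for binary outcomes with a Lipschitz regression function, the worst-case mean squared error of a linear shrinkage estimator can be found by maximizing over one scalar. We prove their theorem in full generality from a single identity: written in deviations from the value at the cutoff, the mean squared error is a polynomial with nonnegative coefficients. The same identity gives their convex program for the minimax weights. We also replace the proof of their asymptotic comparison with the Gaussian-motivated estimator by one evaluation of the risk. This yields a sharp finite-sample bound for every design. All arguments cover Hölder classes and use only elementary algebra.

## 1. Introduction

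Regression discontinuity (RD) designs require an estimate of a regression function at a cutoff, often from few nearby observations. Minimax linear estimators offer finite-sample guarantees when the outcome variances are known (Armstrong and Kolesár, 2018; Imbens and Wager, 2019). With binary outcomes, the variances depend on the unknown function. The mean squared error (MSE) is then the sum of a convex squared bias and a concave variance, and its maximizer is not evident.

Ishihara, Sawada, and Yata (2025, henceforth ISY) solve this problem for linear shrinkage estimators with nonnegative weights. Their main theorem (Theorem 2.1) reduces the maximization over $n+1$ function values to a maximization over the value at the cutoff. Their proof, the only earlier one we know of, has two stages. The first reflects the function upward about its value at the cutoff. This requires a check of the range constraint, a three-case check of the Lipschitz constraint, a two-case comparison of the biases, and a comparison of the variances. The second uses partial derivatives to raise the reflected function to its upper envelope.

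In this note, we replace both stages with one expansion. We take as variables the deviations of the function from its value at the cutoff. The squares of these variables cancel between the squared bias and the variance, and every remaining coefficient is nonnegative. Hence, the upper envelope maximizes all terms at once. No intermediate function, case analysis, or derivative is needed.

We also shorten the longest proof in ISY. Their Theorem 3.1 gives the convergence rate of the minimax estimator and shows that a Gaussian-motivated estimator is asymptotically as good. Its proof uses the monotonicity and support of the optimal weights, a preliminary comparison lemma, and an integral estimate for the empirical distribution of the running variable. We instead evaluate the MSE of an arbitrary weight vector at one parameter value. This gives a stronger conclusion under a weaker assumption. The inference results of ISY rest on separate arguments, which we do not revisit.

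Several ingredients have precedents. The cancellation of squares is implicit in the derivative formula of ISY and appears, at one parameter value, in the proof of their Lemma 3.1. They also note the sign of the linear coefficient when they compute the MSE along the envelope. The new step is to expand at an arbitrary parameter and bound the deviations in absolute value. Bounding a risk from below at a tent-shaped function is standard in the theory of minimax linear estimation (Sacks and Ylvisaker, 1978; Donoho, 1994). The equality case of our bound is the binomial estimator of Hodges and Lehmann (1950). A shrinkage factor of the same form appears in the bounds of Hull (2026, Proposition 2) for randomized experiments. None of these results is assumed in our proofs.

## 2. The minimax problem and its reduction

### 2.1. Setting

We work in the model of ISY. The cutoff is $R_0=0$, and $R_1,\dots,R_n$ are fixed vectors of running variables on one side of it. They are ordered so that $\|R_1\|\le\dots\le\|R_n\|$ for an arbitrary norm. Fix $C\ge0$ and $\gamma\in(0,1]$. The outcomes $Y_1,\dots,Y_n$ are independent and binary with $P(Y_i=1)=1/2+\theta_i$, and the target is $1/2+\theta_0$. The vector $\theta=(\theta_0,\dots,\theta_n)'$ belongs to
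$$
\Theta\equiv\left\{\theta\in[-1/2,1/2]^{n+1}:\ |\theta_i-\theta_j|\le C\|R_i-R_j\|^\gamma\ \text{for all } i,j\right\}.
$$
The Lipschitz class is the case $\gamma=1$.

A linear shrinkage estimator is $1/2+\sum_i w_i(Y_i-1/2)$ with weights in
$$
\mathcal W\equiv\Big\{w\in\mathbb R^n:\ w_i\ge0\text{ for all } i,\ \ \sum_i w_i\le1\Big\}.
$$
Summation indices run over $1,\dots,n$ unless stated otherwise. The bias and MSE of this estimator are
$$
b(w,\theta)\equiv\sum_i w_i\theta_i-\theta_0,\qquad
\mathrm{MSE}(w,\theta)\equiv b(w,\theta)^2+\sum_i w_i^2\Big(\frac14-\theta_i^2\Big). \tag{2.1}
$$
Write $M(w)\equiv\max_{\theta\in\Theta}\mathrm{MSE}(w,\theta)$. The minimax problem is to minimize $M$ over $\mathcal W$.

### 2.2. The worst-case MSE for given weights

Let $d_i\equiv C\|R_i\|^\gamma$. For $t\in[-1/2,0]$, define the upper envelope $\tilde\theta(t)$ by
$$
\tilde\theta_i(t)\equiv\min\{t+d_i,\ 1/2\},\qquad i=0,\dots,n.
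$$
The triangle inequality and the subadditivity of $z\mapsto z^\gamma$ give $|d_i-d_j|\le C\|R_i-R_j\|^\gamma$. The map $z\mapsto\min\{t+z,1/2\}$ is 1-Lipschitz and sends $[0,\infty)$ into $[-1/2,1/2]$. Hence, $\tilde\theta(t)\in\Theta$.

**Theorem 2.1** (ISY, Theorem 2.1). For every $w\in\mathcal W$ and $\theta\in\Theta$,
$$
\mathrm{MSE}(w,\theta)\le\mathrm{MSE}\big(w,\tilde\theta(-|\theta_0|)\big). \tag{2.2}
$$
Consequently,
$$
\max_{\theta\in\Theta}\mathrm{MSE}(w,\theta)=\max_{t\in[-1/2,0]}\mathrm{MSE}\big(w,\tilde\theta(t)\big). \tag{2.3}
$$

Appendix A contains the proofs. The reason for Theorem 2.1 is that, when $\theta_0\le0$, there is at least as much room above $\theta_0$ as below it. The envelope therefore maximizes the absolute value of each deviation $\theta_i-\theta_0$, and it does so with a positive sign. Identity (A.1) shows that the MSE is a polynomial in these deviations with nonnegative coefficients.

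**Remark 2.1.** The same bound on the deviations gives the two-sample reduction for the average treatment effect (ISY, Theorem B.1). See Appendix B.

### 2.3. The minimax weights

Next, we recover the convex program of ISY. Define
$$
\mathcal W_1\equiv\{w\in\mathcal W:\ w_1\ge\dots\ge w_n,\ \text{and } w_i=0\text{ whenever } d_i\ge1/2\}.
$$

**Corollary 2.1** (ISY, Section 2.3, including Lemmas 2.2 and 2.3). The function $M$ is convex, and $\min_{\mathcal W}M=\min_{\mathcal W_1}M$. For $w\in\mathcal W_1$,
$$
M(w)=\max_{t\in[-1/2,0]}\left[\Big\{\sum_i w_i(t+d_i)-t\Big\}^2+\sum_i w_i^2\Big\{\frac14-(t+d_i)^2\Big\}\right]. \tag{2.4}
$$

Thus, the minimax weights solve a linearly constrained convex problem whose objective is the maximum of a quadratic on an interval. As in ISY, the proof sorts the weights and discards distant observations.

## 3. Comparison with the Gaussian-motivated estimator

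The Gaussian-motivated estimator treats every variance as $1/4$ and ignores the bounds on the regression function. Let $\Theta_g$ be defined as $\Theta$, with $\mathbb R^{n+1}$ in place of $[-1/2,1/2]^{n+1}$, and let
$$
M_g(w)\equiv\sup_{\theta\in\Theta_g}b(w,\theta)^2+\frac14\sum_i w_i^2 .
$$
Following ISY, we compare
$$
\hat w\in\arg\min_{w\in\mathcal W}M(w)\qquad\text{and}\qquad\tilde w\in\arg\min_{w\in\mathcal W}M_g(w).
$$
Both exist because $M$ and $M_g$ are lower semicontinuous and $\mathcal W$ is compact.

### 3.1. A finite-sample comparison

Let $g\equiv M_g(\tilde w)^{1/2}$. It is positive because $M_g(0)=\infty$ and $M_g(w)>0$ for $w\ne0$. If nonnegative weights $v_i$ sum to one, then $|b(v,\theta)|=|\sum_i v_i(\theta_i-\theta_0)|\le\sum_i v_id_i$ on $\Theta_g$. Hence, $g$ is finite, and rescaling the inequality $g^2\le M_g(v)$ gives
$$
g^2\Big(\sum_i v_i\Big)^2\le\Big(\sum_i v_id_i\Big)^2+\frac14\sum_i v_i^2\qquad\text{for all } v\in[0,\infty)^n. \tag{3.1}
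$$

**Theorem 3.1.** For every $n$ and every design,
$$
\frac{g^2}{(1+2g)^2}\le M(\hat w)\le M(\tilde w)\le g^2. \tag{3.2}
$$
In particular, $1\le M(\tilde w)/M(\hat w)\le(1+2g)^2$.

The proof evaluates the MSE at one envelope and applies (3.1). It uses neither Theorem 2.1 nor Corollary 2.1.

**Remark 3.1.** The bound on the ratio is attained for every $n$ when $C=0$. In that case, $M_g(w)$ is finite only if the weights sum to one, so $\tilde w_i=1/n$ and $M(\tilde w)=g^2=1/(4n)$. Substituting the Hodges–Lehmann weights $w_i=1/(n+\sqrt n)$ into (2.1) gives the constant MSE $1/\{4(\sqrt n+1)^2\}=g^2/(1+2g)^2$.

### 3.2. A large-sample comparison

We now fix $C$ and $\gamma$ and let the design vary with $n$. Write $\alpha\equiv1/(2\gamma+1)$ and $F_n(x)\equiv n^{-1}\sum_i1\{\|R_i\|\le x\}$.

**Assumption 3.1.** For some $c_0>0$ and all sufficiently large $n$, we have $F_n(x)\ge c_0x-n^{-\alpha}$ on $[0,1]$.

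ISY impose this condition together with a matching upper bound on $F_n$, and they take the running variable to be bounded and univariate.

**Theorem 3.2.** Under Assumption 3.1,
$$
M(\hat w)=O\big(n^{-2\gamma/(2\gamma+1)}\big)\qquad\text{and}\qquad\frac{M(\tilde w)}{M(\hat w)}=1+O\big(n^{-\gamma/(2\gamma+1)}\big).
$$

For $\gamma=1$, the maximum MSE is $O(n^{-2/3})$ and the ratio is $1+O(n^{-1/3})$. This contains Theorem 3.1 of ISY and adds a rate for the ratio. The general case contains their Hölder extension.

**Remark 3.2.** Suppose only that $nF_n(\epsilon)\to\infty$ for each $\epsilon>0$. Inequality (A.3) below then gives $g\to0$, so the ratio still tends to one by Theorem 3.1. Under this condition, Remarks 3.1 and 3.2 of ISY give a limiting upper bound of two.

## 4. Conclusion

The one-dimensional reduction of ISY follows from the signs of the coefficients in one expansion of the MSE. Their asymptotic comparison follows from one evaluation of the MSE. That evaluation also shows that, in any finite sample, using the Gaussian-motivated weights inflates the worst-case root MSE by a factor of at most $1+2g$.

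## Appendix A: Proofs

**Proof of Theorem 2.1.** Replacing $\theta$ by $-\theta$ preserves both $\Theta$ and the MSE, so we may assume $\theta_0=-s$ with $s\in[0,1/2]$. Let $x_i\equiv\theta_i+s$ and $u\equiv\sum_i w_i\le1$. Substituting
$$
b(w,\theta)=(1-u)s+\sum_i w_ix_i,\qquad \frac14-\theta_i^2=\frac14-s^2+2sx_i-x_i^2
$$
into (2.1) cancels the terms $w_i^2x_i^2$ and leaves
$$
\mathrm{MSE}(w,\theta)=(1-u)^2s^2+\Big(\frac14-s^2\Big)\sum_i w_i^2+2s\sum_i w_i(1-u+w_i)\,x_i+2\sum_{i<j}w_iw_j\,x_ix_j. \tag{A.1}
$$
This polynomial in $x_1,\dots,x_n$ has nonnegative coefficients. Since $|\theta_i-\theta_0|\le d_i$ and $|\theta_i|\le1/2$,
$$
|x_i|\le\min\{d_i,\ 1/2+s\}=\tilde\theta_i(-s)+s. \tag{A.2}
$$
Hence, each term of (A.1) is at most its value at $\tilde\theta(-s)$, which proves (2.2). Equality (2.3) follows because every $\tilde\theta(t)$ belongs to $\Theta$. ∎

**Proof of Corollary 2.1.** By (2.1), $M$ is a maximum of convex functions of $w$, so it is convex. We show that two operations on $w\in\mathcal W$ do not increase the MSE at $\theta=\tilde\theta(-s)$ for any $s\in[0,1/2]$. By Theorem 2.1, they then do not increase $M$. At such a $\theta$, the variables in (A.1) satisfy $0\le x_1\le\dots\le x_n$.

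First, suppose that $j<k$ and $w_j<w_k$. Exchanging these two weights lowers (A.1) by
$$
2(w_k-w_j)(x_k-x_j)\Big\{s(1-u+w_j+w_k)+\sum_{i\ne j,k}w_ix_i\Big\}\ge0.
$$
Second, suppose that $d_j\ge1/2$, so that $\theta_j\ge0$. Setting $w_j$ to zero lowers (2.1) by
$$
\frac{w_j^2}{4}+2w_j\theta_j\Big\{s(1-u+w_j)+\sum_{i\ne j}w_ix_i\Big\}\ge0.
$$

Finitely many exchanges make the weights nonincreasing. The indices with $d_j\ge1/2$ form a final segment, so setting their weights to zero then gives a vector in $\mathcal W_1$. Hence, the two minima agree. Finally, if $w\in\mathcal W_1$ and $w_i>0$, then $\tilde\theta_i(t)=t+d_i$ for all $t\in[-1/2,0]$, and (2.3) becomes (2.4). ∎

**Proof of Theorem 3.1.** The middle inequality in (3.2) follows from the definition of $\hat w$. The last holds because $\Theta\subset\Theta_g$ and $1/4-\theta_i^2\le1/4$.

For the first, fix $w\in\mathcal W$ and $h\in(0,1/2)$. Let $I\equiv\{i\ge1:d_i\le h\}$ and $m\equiv\sum_{i\in I}w_i\le1$. At $\theta=\tilde\theta(-h)$, we have $\theta_i=d_i-h\in[-h,0]$ for $i\in I$, and $\theta_i>0$ for all other $i\ge1$. Therefore,
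$$
b(w,\theta)\ge h(1-m)+\sum_{i\in I}w_id_i,\qquad
\sum_i w_i^2\Big(\frac14-\theta_i^2\Big)\ge\frac{1-4h^2}{4}\sum_{i\in I}w_i^2 .
$$
Both terms in the bound on the bias are nonnegative, and $0<1-4h^2<1$. Hence,
$$
\begin{aligned}
M(w)&\ge h^2(1-m)^2+(1-4h^2)\Big\{\Big(\sum_{i\in I}w_id_i\Big)^2+\frac14\sum_{i\in I}w_i^2\Big\}\\
&\ge h^2(1-m)^2+(1-4h^2)g^2m^2,
\end{aligned}
$$
where the second line applies (3.1) to $v_i=w_i1\{i\in I\}$. Choose $h^2=g/(2+4g)$, which lies in $(0,1/4)$. The last expression then equals
$$
\frac{g^2}{(1+2g)^2}+\frac g2\Big(m-\frac1{1+2g}\Big)^2,
$$
which is at least $g^2/(1+2g)^2$. ∎

**Proof of Theorem 3.2.** We bound $g$ by the usual local average, as ISY do. If $F_n(\epsilon)>0$, applying (3.1) to $v_i=1\{\|R_i\|\le\epsilon\}$ gives
$$
g^2\le C^2\epsilon^{2\gamma}+\frac1{4nF_n(\epsilon)}. \tag{A.3}
$$
Take $\epsilon=2n^{-\alpha}/c_0$. For large $n$, we have $\epsilon\le1$, and Assumption 3.1 gives $nF_n(\epsilon)\ge n^{1-\alpha}=n^{2\gamma\alpha}$. Thus, $g^2=O(n^{-2\gamma\alpha})$, and both claims follow from Theorem 3.1. ∎

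## Appendix B: The worst-case MSE for the average treatment effect

Consider independent treated and control samples, each as in Section 2.1, with subscripts $+$ and $-$. The effect $\theta_{0,+}-\theta_{0,-}$ is estimated by the difference of two linear shrinkage estimators. We fix their weights $w_\pm\in\mathcal W_\pm$ and omit them from the notation. By independence, the MSE of the difference is
$$
\mathrm{MSE}_{ate}(\theta_+,\theta_-)=\mathrm{MSE}_+(\theta_+)+\mathrm{MSE}_-(\theta_-)-2b_+(\theta_+)b_-(\theta_-). \tag{B.1}
$$
Let $\tilde\theta_+(t)$ and $\tilde\theta_-(t)$ denote the upper envelopes of Section 2.2 for the two samples.

**Theorem B.1** (ISY, Theorem B.1). For all $w_+\in\mathcal W_+$ and $w_-\in\mathcal W_-$,
$$
\max_{\theta_+\in\Theta_+,\ \theta_-\in\Theta_-}\mathrm{MSE}_{ate}(\theta_+,\theta_-)=\max_{t_+,t_-\in[-1/2,0]}\mathrm{MSE}_{ate}\big(\tilde\theta_+(t_+),-\tilde\theta_-(t_-)\big).
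$$

**Proof.** Fix $(\theta_+,\theta_-)$ and let $t_\pm\equiv-|\theta_{0,\pm}|$. In each sample, the MSE is even and the bias is odd in $\theta$. The formula $b=(1-u)s+\sum_i w_ix_i$ and (A.2) therefore give $|b_\pm(\theta_\pm)|\le b_\pm(\tilde\theta_\pm(t_\pm))$. Together with (2.2), this shows that each of the three terms in (B.1) is at most its value at $(\tilde\theta_+(t_+),-\tilde\theta_-(t_-))$. That pair belongs to $\Theta_+\times\Theta_-$, so the two maxima agree. ∎
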